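\documentclass[reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[A short proof of the sampling theorem for tangent spaces]{A short proof of the sampling theorem for tangent space estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local Principal Component Analysis (PCA) is a standard way of estimating the tangent space of an $m$-dimensional manifold in $\R^n$ from samples. Tyagi, Vural and Frossard used matrix concentration inequalities to find a sampling width and a number of samples for which this estimate is accurate with high probability. We give a short, self-contained proof of their main theorem that uses no random matrix theory. The proof treats two blocks of the covariance matrix as Euclidean vectors and bounds both with one elementary inequality for the hyperbolic cosine. It also lowers the number of samples for accuracy $\tau$ from $O(\tau^{-2}m^2\log n)$ to $O(m^2+\tau^{-2}m)$ at any fixed confidence level, and it removes a factor $m$ from the bias. One further lemma, also proved in full, recovers their explicit constants and their conditions for uncorrelated normal components.
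\end{abstract}

\maketitle

\section{Introduction}

Many methods of data analysis model a set of points as samples from a low-dimensional manifold and then replace the manifold, near each point, by a linear subspace. This subspace is usually computed by PCA on nearby samples. Two parameters decide how close it comes to the tangent space. The samples must come from a region small enough that curvature does not dominate, and there must be enough of them for random fluctuations to average out.

Tyagi, Vural and Frossard \cite{TVF} quantified both requirements in terms of the dimension of the manifold, the ambient dimension and the curvature. Our aim is to prove their theorem with as little machinery as possible. The original proof first treats quadratic embeddings. It computes the limiting covariance matrix and controls three spectral quantities with the eigenvalue Chernoff bounds of Gittens and Tropp \cite{GT} and the matrix Bernstein inequality \cite{Tropp}. These rest on Lieb's concavity theorem and an extension of it. The higher-order terms are then added as a perturbation.

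Local PCA has been analyzed in several other models. The closest work is that of Kaslovsky and Meyer \cite{KM}, on noisy samples from exactly quadratic embeddings. They combine a Frobenius-norm form of the Davis--Kahan theorem \cite{DK} with random matrix estimates. Singer and Wu \cite{SW} and Aamari and Levrard \cite{AL} obtain rates for samples drawn from the whole manifold. Lim, Oberhauser and Nanda \cite{LON} obtain explicit constants from the matrix Hoeffding inequality and a Wasserstein estimate. The recent analysis of L\^e \cite[Appendix A]{Le} uses Weyl's inequality, the Davis--Kahan theorem and matrix Bernstein.

Our proof rests on two observations. First, at the sampling width of the theorem, the normal part of \emph{every} sample is small, so the normal block of the covariance matrix needs no probabilistic estimate. Second, the other two blocks can be measured in the Frobenius norm without exceeding the number of samples that the theorem allows. They are then simply averages of random vectors.

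The tools themselves are classical, although we prove each of them. The block eigenvalue equation in Lemma \ref{lem:angle} underlies \cite{DK} and is used in \cite{TVF}, which also notes the role of the evenness of the quadratic terms. Frobenius-norm concentration was applied to PCA eigenspaces by Zwald and Blanchard \cite{ZB}. The hyperbolic cosine of a norm is the device used by Pinelis \cite{Pinelis}; we need only its easy case of symmetric Euclidean vectors. Lemma \ref{lem:chernoff}, which the main theorem does not use, is the rank-one case of the Chernoff bound of Ahlswede and Winter \cite{AW}.

Section \ref{sec:setup} describes the model and Section \ref{sec:main} states the main theorem. Section \ref{sec:analysis} proves it and then treats the explicit constants. Sections \ref{sec:discussion} and \ref{sec:conclusion} compare the two proofs and conclude. The tail bounds are proved in the appendix.

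\section{Problem Formulation}\label{sec:setup}

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, $\norm{\cdot}_F$ for the Frobenius norm, and $\lmin$ for the smallest eigenvalue of a symmetric matrix. A random vector $Z$ is \emph{symmetrically distributed} if $Z$ and $-Z$ have the same law.

\subsection{Framework}
We use the model of \cite{TVF}. Let $S\subset\R^n$ be a smooth submanifold of dimension $m$ and codimension $d=n-m\ge1$, and let $P\in S$. Choose orthonormal coordinates in which $P=0$ and $T_PS=\R^m\times\{0\}$. Near $P$ the manifold is the graph of a map $f$ with values in $\R^d$, whose domain is assumed to contain the cube $[-\nu,\nu]^m$. The number $\nu>0$ is the \emph{sampling width}.

Taylor's formula gives $f=q+r$, where each coordinate $q_l$ is a quadratic form and, on the cube,
\[
|q_l(x)|\le\tfrac12\kappa\norm{x}^2,\qquad |r_l(x)|\le C_s\norm{x}^3,\qquad l=1,\dots,d.
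\]
Here $\kappa>0$ bounds the absolute principal curvatures at $P$; it is $|\mathcal K_{max}|$ in \cite{TVF}. The embedding is \emph{quadratic} if $C_s=0$. On the cube we therefore have
\begin{equation}\label{eq:ab}
\norm{x}\le\sqrt m\,\nu,\qquad
\norm{q(x)}\le a:=\tfrac12\sqrt d\,m\kappa\nu^2,\qquad
\norm{r(x)}\le b:=C_s\sqrt d\,m^{3/2}\nu^3 .
\end{equation}

Let $x_1,\dots,x_K$ be independent and uniform on the cube. The covariance matrix about $P$ of the samples $(x_i,f(x_i))$ is
\[
M=\begin{bmatrix}A&B\\ B^T&N\end{bmatrix}
=\frac1K\sum_{i=1}^K\begin{bmatrix}x_ix_i^T&x_if(x_i)^T\\ f(x_i)x_i^T&f(x_i)f(x_i)^T\end{bmatrix}.
\]
Let $u_1,\dots,u_m$ be orthonormal eigenvectors for its $m$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$, with ties broken arbitrarily. Their span is the estimate $\widehat T_PS$. Split the matrix $[u_1\cdots u_m]$ into its first $m$ rows $U_1$ and its last $d$ rows $U_2$. As in \cite{TVF}, the angle $\theta\in[0,\pi/2]$ between $\widehat T_PS$ and $T_PS$ is defined by
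\[
\cos^2\theta=\det(U_1^TU_1).
\]

\subsection{Problem statement}
The result to be proved is \cite[Theorem 2]{TVF}. It states that for $\tau\in(0,1)$, as $n\to\infty$, suitable choices
\begin{equation}\label{eq:orders}
\nu=O(n^{-1/2}m^{-1}\kappa^{-1}),\qquad K=O(\tau^{-2}m^2\log n)
\end{equation}
give, with high probability,
\begin{equation}\label{eq:target}
\theta<\cos^{-1}\sqrt{(1-\eta)^m},
\end{equation}
where $\eta=\tau^2+O(n^{-1}m\kappa^{-4})$ and $C_s$ is treated as a constant. For quadratic embeddings one may take $\eta=\tau^2$ \cite[Theorem 1]{TVF}. In \eqref{eq:target} it is understood that $\eta\le1$. Since then $1-\eta\ge(1-\eta)^m$, it is enough to prove the stronger inequality $\sin^2\theta<\eta$.

\section{Main results}\label{sec:main}

One statement covers both quadratic and smooth embeddings. The higher-order terms enter only through the number
\[
\beta:=\sqrt m\,b/\nu=C_s\sqrt d\,m^2\nu^2 .
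\]

\begin{theorem}[Sampling conditions]\label{thm:main}
Let $\tau,p\in(0,1)$, and suppose that
\[
\nu\le\frac1{2m\kappa\sqrt n}\qquad\text{and}\qquad
K\ge\max\Bigl\{576\,m^2,\ \frac{6m}{\tau^2}\Bigr\}\log\frac4p .
\]
Then, with probability at least $1-p$,
\[
\sin^2\theta<\tau^2+128\beta^2\le\tau^2+\frac{8C_s^2}{n\kappa^4}.
\]
\end{theorem}

\noindent\textbf{Interpretation of Theorem \ref{thm:main}.}
Take $p=1/n$, or any other fixed negative power of $n$. The hypotheses are then met by choices of the form \eqref{eq:orders}, and the conclusion implies \eqref{eq:target}. Thus Theorem \ref{thm:main} contains Theorems 1 and 2 of \cite{TVF}. The term $\tau^2$ is the error due to finite sampling. The term $128\beta^2$ is a bias, which vanishes for quadratic embeddings.

The theorem is also somewhat stronger than the original. For fixed $p$ the number of samples does not depend on $n$, and the coefficient of $\tau^{-2}$ is linear in $m$. The bias is smaller by a factor $m$, and the power $m$ in \eqref{eq:target} is not needed.

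\begin{remark}
The authors of \cite{TVF} also give a version with adjustable constants, and they allow a larger width when the forms $q_l$ are uncorrelated. We obtain these refinements in Sections \ref{sec:explicit} and \ref{sec:bounds}.
\end{remark}

\section{Analysis}\label{sec:analysis}

\subsection{A deterministic bound on the angle}
The angle is small when the mixed block $B$ is small compared with the gap between the two diagonal blocks.

\begin{lemma}\label{lem:angle}
For every sample, $\bigl(\lmin(A)-\norm{N}\bigr)\sin\theta\le\norm{B}_F$.
\end{lemma}

\begin{proof}
We may assume $\lmin(A)>\norm N$. Some unit vector $w\in T_PS$ is orthogonal to $u_1,\dots,u_{m-1}$, so $\lambda_m\ge w^TMw\ge\lmin(A)$. With $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, the last $d$ rows of the eigenvalue equations read $U_2\Lambda=B^TU_1+NU_2$. As $\norm{U_1}\le1$,
\[
\lmin(A)\norm{U_2}_F\le\norm{U_2\Lambda}_F\le\norm B_F+\norm N\,\norm{U_2}_F .
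\]
It remains to see that $\sin\theta\le\norm{U_2}_F$. We have $U_1^TU_1=I-U_2^TU_2$. If $\mu_j\in[0,1]$ are the eigenvalues of $U_2^TU_2$, then $\cos^2\theta=\prod_j(1-\mu_j)\ge1-\sum_j\mu_j=1-\norm{U_2}_F^2$.
\end{proof}

\subsection{Accuracy of tangent space estimation}
Let $B_q=\frac1K\sum_ix_iq(x_i)^T$. By \eqref{eq:ab} and the triangle inequality, every sample satisfies
\begin{equation}\label{eq:sure}
\norm N\le(a+b)^2,\qquad \norm B_F\le\norm{B_q}_F+\beta\nu^2 .
\end{equation}
Only $A$ and $B_q$ are left to estimate.

\begin{lemma}\label{lem:tails}
For every $t>0$,
\begin{align}
\Prob\bigl(\norm{B_q}_F\ge t\bigr)&\le2\exp\Bigl(-\frac{3Kt^2}{2m\nu^2a^2}\Bigr),\label{eq:B}\\
\Prob\bigl(\norm{A-\tfrac{\nu^2}3I}_F\ge t\bigr)&\le2\exp\Bigl(-\frac{Kt^2}{4m^2\nu^4}\Bigr).\label{eq:A}
\end{align}
\end{lemma}

The proof, in Appendix \ref{app:tails}, uses only convexity and Markov's inequality.

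\begin{proof}[Proof of Theorem \ref{thm:main}]
The condition on $\nu$ gives $a\le\nu/4$ and $128\beta^2\le8C_s^2/(n\kappa^4)$. We may assume $b\le\nu/10$, because otherwise $128\beta^2>1$ and there is nothing to prove. Then $\norm N\le(0.35\,\nu)^2<\nu^2/8$ by \eqref{eq:sure}.

Apply \eqref{eq:B} with $t=\tau\nu^2/12$ and \eqref{eq:A} with $t=\nu^2/12$. The two probabilities are at most $2e^{-K\tau^2/(6m)}$ and $2e^{-K/(576m^2)}$, and so each is at most $p/2$. Outside these two events, $\lmin(A)\ge\nu^2/4$ and $\norm B_F\le(\tau/12+\beta)\nu^2$. Lemma \ref{lem:angle} then gives
\[
\sin\theta\le\tfrac23\tau+8\beta,\qquad\text{and hence}\qquad
\sin^2\theta\le\tfrac89\tau^2+128\beta^2<\tau^2+128\beta^2. \qedhere
\]
\end{proof}

\subsection{Adjustable constants and correlation}\label{sec:explicit}
The main theorem is now proved. For the refinements we keep Lemma \ref{lem:angle} and \eqref{eq:B}, and estimate the diagonal blocks more finely.

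\begin{lemma}\label{lem:chernoff}
Let $c,\mu>0$, and let $v_1,\dots,v_K$ be i.i.d.\ vectors in $\R^k$ with $\norm{v_i}^2\le c$. Put $V=\frac1K\sum_iv_iv_i^T$.
\begin{enumerate}
\item[(i)] If $\lmin(\E V)\ge\mu$ and $0<s<1$, then $\Prob(\lmin(V)\le s\mu)\le k\,e^{-K\mu(1-s)^2/(2c)}$.
\item[(ii)] If $\norm{\E V}\le\mu$ and $s>e$, then $\Prob(\norm V\ge s\mu)\le k\,(e/s)^{Ks\mu/c}$.
\end{enumerate}
\end{lemma}

A direct proof is given in Appendix \ref{app:chernoff}. Let $D=\E[q(x_1)q(x_1)^T]$ be the correlation matrix of the quadratic terms.

\begin{theorem}\label{thm:explicit}
Let $\rho>0$ satisfy $\rho\ge\norm D$. Let $s_1,p_1,p_2,p_3\in(0,1)$, $s_2>e$ and $s_3>0$. Suppose that
\[
G:=s_1\nu^2/3-s_2\rho-2ab-b^2>0
\]
and that
\begin{equation}\label{eq:K}
K>\max\Bigl\{\frac{6m}{(1-s_1)^2}\log\frac m{p_1},\ \
\frac{a^2\log(d/p_2)}{s_2\rho\log(s_2/e)},\ \
\frac{2\nu^2a^2}{3s_3^2}\log\frac2{p_3}\Bigr\}.
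\end{equation}
Then $\sin\theta\le\sqrt m\,(s_3+\nu b)/G$ with probability greater than $1-p_1-p_2-p_3$.
\end{theorem}

The proof is a union bound; see Appendix \ref{app:explicit}.

\subsection{Analysis of the bounds}\label{sec:bounds}
We now translate Theorem \ref{thm:explicit} into the terms of \cite{TVF}. Since $\E\norm{x_1}^4=m\nu^4/5+m(m-1)\nu^4/9$, the diagonal entries of $D$ are at most $L\nu^4$, where $L=m(5m+4)\kappa^2/180$. We may therefore take $\rho=RL\nu^4$, with $R=1$ if $D$ is diagonal and, because $\norm D\le\Tr D$, with $R=d$ in general.

\medskip
\noindent\textbf{(1) The explicit constants.}
Put
\[
G_0=s_1\nu^2/3-s_2\rho-2(\sqrt m\,\nu b+2ab+b^2),\qquad \sigma_f=\sqrt m\,\nu b/G_0 .
\]
In our notation, \cite[Theorem 4]{TVF} assumes an upper bound on $\nu$, the inequality
\begin{equation}\label{eq:s3}
0<s_3<G_0\,(\tau^2/m+\sigma_f^2)^{1/2}-\sqrt m\,\nu b,
\end{equation}
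and that $K$ exceeds the three numbers
\[
\frac{6(m+a^2/\nu^2)}{(1-s_1)^2}\log\frac m{p_1},\qquad
\frac{a^2\log(d/p_2)}{s_2\rho\log(s_2/e)},\qquad
\frac{\max\{\nu^2a^2/3,\,m\nu^2\rho\}+\sqrt m\,\nu as_3/3}{s_3^2/2}\log\frac n{p_3}
\]
(see Remark \ref{rem:prefactor} on the first logarithm). Its conclusion is \eqref{eq:target} with $\eta=\tau^2+m\sigma_f^2$, with probability greater than $1-p_1-p_2-p_3$.

Each of the three numbers is at least its counterpart in \eqref{eq:K}, and \eqref{eq:s3} forces $0<G_0\le G$. Theorem \ref{thm:explicit} and \eqref{eq:s3} thus give, with the required probability,
\[
\sin\theta\le\frac{\sqrt m\,(s_3+\sqrt m\,\nu b)}{G_0}<(\tau^2+m\sigma_f^2)^{1/2}.
\]
This proves their conclusion. The case $b=0$ is \cite[Theorem 3]{TVF}.

\begin{remark}\label{rem:prefactor}
The first logarithm is printed in \cite{TVF} as $\log((n-m+1)/p_1)$. The bound applied there, \cite[Theorem 4.1]{GT}, has prefactor $m$ for the lower tail of the $m$th eigenvalue; $n-m+1$ is the prefactor for the upper tail. We have stated the condition that this bound yields. For $n\ge2m-1$ the printed condition implies it, and we recover the printed statement exactly. For $n<2m-1$ both the original argument and ours use the corrected logarithm. Theorem \ref{thm:main} is unaffected.
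\end{remark}

\noindent\textbf{(2) Diagonal $D$.}
Here $\rho=L\nu^4$ and $a^2/\rho\le9d$. Take $s_1=1/2$, $s_2=2e$ and $p_j=1/n$. If $m\kappa\nu$ and $(2ab+b^2)/\nu^2$ are below a small absolute constant, then $G\ge\nu^2/12$. With $s_3=\tau G/\sqrt{2m}$, Theorem \ref{thm:explicit} gives, with probability at least $1-3/n$,
\[
\sin^2\theta\le(\tau/\sqrt2+12\beta)^2\qquad\text{for}\qquad
K=O\bigl((1+m^3\kappa^2\nu^2\tau^{-2})\,n\log n\bigr).
\]
For a quadratic embedding, take $\nu=c_0m^{-1}\kappa^{-1}$ with $c_0$ small. Then $\sin^2\theta<\tau^2$ for $K=O(mn\tau^{-2}\log n)$.

For a smooth embedding, take $\nu=c_0n^{-1/3}m^{-5/6}\kappa^{-1/3}$ with $c_0$ small in terms of $C_s$. Then $2ab/\nu^2\le C_sc_0^3$, while $m\kappa\nu$ and $b/\nu$ tend to zero as $n\to\infty$. Choose $\tau^2=m^3\kappa^2\nu^2$, which has order $n^{-2/3}$. We obtain $\sin^2\theta=O(n^{-1/3}m^{2/3}\kappa^{-4/3})$ for $K=O(n\log n)$. These are the sampling conditions of \cite[Remark 1 and Table 1]{TVF}, again with a bias smaller by a factor $m$.

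\section{Discussion}\label{sec:discussion}

The proof of Theorem \ref{thm:main} dispenses with three parts of the argument in \cite{TVF}. The limiting matrix $D$ and the tail bound for the normal block are replaced by the inequality $\norm N\le(a+b)^2$. The separate perturbation step for smooth embeddings, with Weyl's inequality and a quartic condition on $\nu$, disappears because Lemma \ref{lem:angle} compares $\lambda_m$ with the block $A$, which does not involve $f$. The two matrix concentration theorems are replaced by the two-point inequality \eqref{eq:cosh} below.

The gain in $m$ comes from the same choice of norm. The summands of $B$ have rank one, so their Frobenius and operator norms agree. Bounding the columns of $U_2$ one at a time through $\norm B$ costs a factor $\sqrt m$, which Lemma \ref{lem:angle} avoids.

\section{Concluding Remarks}\label{sec:conclusion}

The sampling theorem of Tyagi, Vural and Frossard follows from one block of the eigenvalue equation and one inequality for sums of random vectors. We have kept to their model of noiseless samples with uniform tangential coordinates. Noise and nonuniform densities are studied in \cite{KM,AL,LON}, whose results we do not claim to recover.

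\appendix
\section{Tail bounds}

\subsection{Proof of Lemma \ref{lem:tails}}\label{app:tails}
\begin{proof}
The function $h(y)=\cosh\sqrt y=\sum_ky^k/(2k)!$ is convex on $[0,\infty)$. Hence $h(y+u)+h(y-u)$ is nondecreasing in $|u|$ for $|u|\le y$. For vectors $w,z$ of a Euclidean space, take $y=\norm w^2+\norm z^2$ and increase $|u|=2|\langle w,z\rangle|$ to $2\norm w\norm z$. This gives
\begin{equation}\label{eq:cosh}
\cosh\norm{w+z}+\cosh\norm{w-z}
\le\cosh(\norm w+\norm z)+\cosh(\norm w-\norm z)
=2\cosh\norm w\cosh\norm z .
\end{equation}
Let $Z_1,\dots,Z_K$ be i.i.d.\ and symmetrically distributed, and suppose that $\E\cosh(\lambda\norm{Z_1})\le e^{\lambda^2\sigma^2/2}$ for all $\lambda>0$. Applying \eqref{eq:cosh} to one summand at a time, we find that $W=\sum_iZ_i$ satisfies
\begin{equation}\label{eq:mgf}
\E\cosh(\lambda\norm W)\le e^{K\lambda^2\sigma^2/2}.
\end{equation}
For any random vector $W$ satisfying \eqref{eq:mgf}, Markov's inequality with $\lambda=t/\sigma^2$ gives
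\[
\Prob(\norm W\ge Kt)\le2e^{-\lambda Kt+K\lambda^2\sigma^2/2}=2e^{-Kt^2/(2\sigma^2)}.
\]
We use this twice, for matrices with the Frobenius norm.

For \eqref{eq:B}, take $Z_i=x_iq(x_i)^T$. This is an odd function of $x_i$, so it is symmetrically distributed, and $\norm{Z_i}_F\le a\norm{x_i}$. Put $\gamma=\lambda a\sqrt m\,\nu$ and write $x_1=\nu(\xi_1,\dots,\xi_m)$, with each $\xi_j$ uniform on $[-1,1]$. By the convexity of $h$,
\[
\E\cosh(\lambda\norm{Z_1}_F)\le\E\,h\Bigl(\frac1m\sum_j\gamma^2\xi_j^2\Bigr)\le\E\cosh(\gamma\xi_1)=\frac{\sinh\gamma}{\gamma}\le e^{\gamma^2/6},
\]
where the last step uses $(2k+1)!\ge6^kk!$. So $\sigma^2=m\nu^2a^2/3$ is admissible, which proves \eqref{eq:B}.

For \eqref{eq:A}, take an independent copy $(x_i')$ of the sample and put $Z_i=x_ix_i^T-x_i'x_i'^T$. This is symmetrically distributed, and $\norm{Z_i}_F^2\le\norm{x_i}^4+\norm{x_i'}^4\le2m^2\nu^4$. Since $\cosh y\le e^{y^2/2}$, the value $\sigma^2=2m^2\nu^4$ is admissible. The average of $W$ over the $x_i'$ is $K(A-\frac{\nu^2}3I)$. By Jensen's inequality this matrix also satisfies \eqref{eq:mgf}, which proves \eqref{eq:A}.
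\end{proof}

\subsection{Proof of Lemma \ref{lem:chernoff}}\label{app:chernoff}
We follow the trace exponential method of \cite{AW}. Its usual input is the Golden--Thompson inequality. For rank-one summands, a familiar bound on the second derivative (compare \cite{Nesterov}) can be used instead.

\begin{proof}
By scaling, assume $c=1$. Fix a symmetric matrix $H$ and a vector $v$ with $\norm v\le1$. Put $H_t=H+tvv^T$ and $\varphi(t)=\Tr e^{H_t}$. The formula $\frac d{dt}e^{H_t}=\int_0^1e^{uH_t}vv^Te^{(1-u)H_t}\,du$ gives
\[
\varphi'(t)=v^Te^{H_t}v,\qquad
\varphi''(t)=\int_0^1(v^Te^{uH_t}v)(v^Te^{(1-u)H_t}v)\,du\le\varphi'(t).
\]
The inequality holds because $v^Te^{uH_t}v\le(v^Te^{H_t}v)^u$ for $0<u<1$, by H\"older's inequality in an eigenbasis of $H_t$. Thus $e^{-t}\varphi'(t)$ is nonincreasing. So $\varphi'(t)\le e^t\varphi'(0)$ for $t\ge0$, and the reverse holds for $t\le0$. Integrating from $0$ to $t$ gives, for either sign of $t$,
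\begin{equation}\label{eq:rankone}
\Tr e^{H+tvv^T}\le\Tr e^H+(e^t-1)\,v^Te^Hv .
\end{equation}

Now let $t=\log s$. In both cases of the lemma, $(s-1)\,\E[v_i^Te^Hv_i]\le(s-1)\mu\Tr e^H$ for every fixed $H$. By \eqref{eq:rankone}, $\E\Tr e^{H+tv_iv_i^T}\le e^{(s-1)\mu}\Tr e^H$. Adding the summands one at a time yields $\E\Tr e^{tKV}\le k\,e^{K(s-1)\mu}$.

On the event to be bounded, $\Tr e^{tKV}\ge e^{tKs\mu}$. By Markov's inequality its probability is at most
\[
k\exp\bigl(-K\mu\,(s\log s-s+1)\bigr).
\]
The function $s\log s-s+1$ exceeds $s\log(s/e)$, which gives (ii). It vanishes together with its derivative at $s=1$ and has second derivative $1/s$. It is therefore at least $(1-s)^2/2$ on $(0,1)$, which gives (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}\label{app:explicit}
\begin{proof}
Let $N_q=\frac1K\sum_iq(x_i)q(x_i)^T$. By \eqref{eq:ab}, $\norm N\le\norm{N_q}+2ab+b^2$. Apply Lemma \ref{lem:chernoff}(i) to the vectors $x_i$, with $c=m\nu^2$ and $\mu=\nu^2/3$. Apply Lemma \ref{lem:chernoff}(ii) to the vectors $q(x_i)$, with $c=a^2$ and $\mu=\rho$. Apply \eqref{eq:B} with $t=\sqrt m\,s_3$. By \eqref{eq:K}, the inequalities
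\[
\lmin(A)>s_1\nu^2/3,\qquad\norm{N_q}<s_2\rho,\qquad\norm{B_q}_F<\sqrt m\,s_3
\]
fail with probabilities less than $p_1$, $p_2$ and $p_3$ respectively. When all three hold, $\lmin(A)-\norm N\ge G$, and $\norm B_F\le\sqrt m\,(s_3+\nu b)$ by \eqref{eq:sure}. Lemma \ref{lem:angle} gives the claim.
\end{proof}

\end{document}
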